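# The Price of Entropy in Batched Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch methods for Gaussian process bandits try to make $T$ rounds of $B$ parallel evaluations as useful as $TB$ sequential ones. Kathuria, Deshpande and Kohli proposed sampling each batch from a determinantal point process (DPP) on a region of plausible maximizers. They stated that this improves on greedy determinant maximization, with a gain governed by the entropy of the DPP. We show that in the worst case entropy has the opposite effect, and we determine its price up to logarithmic factors. If the total entropy of the batches is within $D$ nats of uniform sampling, then on some prior the $TB$ evaluations are worth only $T+D$. Sampling from a power of the determinant attains this trade-off. In particular, DPP sampling has no worst-case parallel speed-up. The loss persists for the RBF kernel on a uniform grid: in dimension three or more, DPP sampling makes $TB$ evaluations worth $T+B$, while greedy maximization makes them worth $TB$.

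## 1 Introduction

When a noisy function is expensive to evaluate and many machines are available, evaluations are run in batches. A Gaussian process (GP) model suggests a simple way to build a batch. One discards the points that are unlikely to be optimal and spreads the batch over the remaining *relevance region*.

Kathuria, Deshpande and Kohli [8] describe two ways to do the spreading. DPP-MAX greedily maximizes a determinant, and coincides with UCB-PE [4]. DPP-SAMPLE draws the batch with probability proportional to that determinant. Their Theorem 3.4 states that sampling has the smaller regret bound, and subtracts the entropies of the batches from the information gain. This raises a natural question: how small can the regret be when the batches have high entropy?

### 1.1 Our Contributions

We measure a batch rule by its *entropy deficit* $D$, the total amount by which its entropy falls short of uniform sampling from the relevance regions. We prove a regret lower bound in terms of $D$ [Theorem 3.1] and match it by sampling from the $\theta$-th power of the determinant [Theorem 3.2]. We then solve the same problem for the RBF kernel on a uniform grid [Theorem 3.3].

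In the table, $\gamma$ is the maximum information gain. An entry $M$ means that the immediate regret is $\min\{1,\sqrt{\gamma/M}\}$, from above and below, up to logarithmic factors.

| Batch rule | Worst prior | RBF kernel, uniform grid, $d\ge3$ |
|---|---|---|
| DPP-SAMPLE, or uniform sampling | $T$ | $T+B$ |
| Sampling from $\det^\theta$ | $\min\{TB,\ T+\theta\gamma\}$ | $\min\{TB,\ T+B+\theta\}$ |
| Best rule with deficit $D$ | $\min\{TB,\ T+D\}$ | $\min\{TB,\ T+B+D\}$ |
| DPP-MAX | $TB$ | $TB$ |

The worst-prior column averages over the prior. The RBF column holds both for high-confidence guarantees under the prior and in the worst case over the unit ball of the reproducing kernel Hilbert space (RKHS).

With $T=B$ and $n=TB$, DPP-SAMPLE can have cumulative regret about $n^{3/4}$ where DPP-MAX has about $n^{1/2}$. The comparison in Theorem 3.4 of [8] is therefore false for the UCB version. The step that fails is Lemma 6.4 of the arXiv version. It needs each chosen point to have the largest variance in the region, which a sampled point need not have.

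### 1.2 Related Work

The closest work is by Nava, Mutný and Krause [12]. They observed that the entropy bound in [8] is necessarily worse than the bound for UCB-PE. That compares two upper bounds and leaves the regret of the algorithm open. DPP-SAMPLE is still cited as having a regret guarantee [18], and we know of no published lower bound specific to it. Nava et al. also use the fact that one point of a DPP batch, given the others, is tilted toward high variance. Our Lemma A.4 builds on that idea.

Dereziński, Liang and Mahoney [5] decompose a regularized DPP into a small determinantal sample and an independent sample. This already suggests that such a process is close to uniform. Salgia, Vakili and Zhao [15] prove upper bounds for uniform sampling from a shrinking region. They assume regular level sets and sample each component separately. Bloor et al. [2] analyze tempered sampling from an acquisition function for $B=1$.

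Desautels, Krause and Burdick [6] obtain a parallel speed-up after an initialization phase. Takeno and Iwazaki [19] remove that phase for batched Thompson sampling, and our Lemma A.1 is a version of their counting lemma. They also point to a gap in [4], so we prove the bound for DPP-MAX that we need.

The lower bounds in [10, 11, 16] apply to all algorithms with a given budget, so they cannot separate sampling from maximization. We use the same standard change of measure [9].

## 2 Preliminaries

### 2.1 Gaussian Process Bandit Optimization

Let $\mathcal X$ be finite and $f\sim GP(0,k)$, with $k(x,x)\le1$. In each round $t\le T$ the algorithm queries $x_{t,1},\dots,x_{t,B}$, where $B\ge2$. It observes their values with independent $\mathcal N(0,\sigma^2)$ noise. Put $n=TB$. Let $\mu_t,\sigma_t,k_t$ be the posterior mean, standard deviation and covariance after $t$ batches. We write $\mathbb E_f$ and $\Pr_f$ when $f$ is held fixed.

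Let $x^*$ maximize $f$ on $\mathcal X$, and put $\Delta(x)=f(x^*)-f(x)$. The *cumulative regret* is $R_{TB}=\sum_{t,b}\Delta(x_{t,b})$. The *immediate regret* of a final recommendation $\hat x$ is $\Delta(\hat x)$. Our lower bounds allow any recommendation, including a uniformly random query, so they also apply to $R_{TB}/n$.

Let $\gamma_n$ be the maximum of $\frac12\log\det(I+\sigma^{-2}K_A)$ over lists $A$ of $n$ points, where $K_A$ is the prior Gram matrix. Put $\gamma=\max\{1,\gamma_n\}$. Following [8], define

$$\beta_t=2\log\frac{|\mathcal X|\pi^2t^2}{6\delta},\qquad f_t^\pm=\mu_{t-1}\pm\sqrt{\beta_t}\,\sigma_{t-1},\qquad y_t^\bullet=\max_{\mathcal X}f_t^-,$$

$$\mathcal R_t^+=\{x\in\mathcal X:\mu_{t-1}(x)+2\sqrt{\beta_{t+1}}\,\sigma_{t-1}(x)\ge y_t^\bullet\}.$$

Write $\beta=\beta_{T+1}$. Let $\mathcal E_t$ be the event that $f_t^-\le f\le f_t^+$ on $\mathcal X$, and let $\mathcal E=\bigcap_{t\le T+1}\mathcal E_t$. A union bound gives $\Pr(\mathcal E^c)\le\delta$ [17].

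If $\mathcal R_t^+$ has fewer than $B-1$ points, an algorithm uses $\mathcal X$ in its place. In our upper bounds and in the RBF analysis, this never happens on $\mathcal E_t$.

The constants $c,C>0$ may change from line to line. They depend only on $\sigma$ and on parameters declared fixed.

### 2.2 Determinantal Point Processes and the Entropy Deficit

A *region rule* uses the past data to choose a first point $x_{t,1}$, a region $\mathcal R_t$, and a distribution $P_t$ on the $(B-1)$-subsets of $\mathcal R_t$. It completes the batch with $S_t\sim P_t$. Define

$$D_t=\log\binom{|\mathcal R_t|}{B-1}-H(P_t),$$

where $H$ is Shannon entropy. This is the Kullback–Leibler divergence of $P_t$ from the uniform distribution. The rule has *deficit at most $D$* if $\mathbb E_f\sum_tD_t\le D$ for every $f$.

Let $k_{t,1}$ be the posterior covariance given the first $t-1$ batches and $x_{t,1}$. The DPP kernel of [8] is $K_{t,1}=I+\sigma^{-2}[k_{t,1}(x,x')]$. Let $s_A(x)$ be the posterior standard deviation after also querying a set $A$. For $x\notin A$, Schur's identity gives

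$$\det(K_{t,1})_{A\cup\{x\}}=\det(K_{t,1})_A\cdot\big(1+\sigma^{-2}s_A(x)^2\big).\tag{1}$$

> **Algorithm 1: UCB-DPP($\theta$), for $\theta\in[0,\infty]$**
>
> For $t=1,\dots,T$:
> 1. Choose $x_{t,1}\in\arg\max f_t^+$, and compute $\mathcal R_t^+$ and $K_{t,1}$.
> 2. If $\theta<\infty$, draw a $(B-1)$-subset $S_t\subseteq\mathcal R_t^+$ with probability proportional to $(\det(K_{t,1})_{S_t})^\theta$. If $\theta=\infty$, build $S_t$ by greedy determinant maximization.
> 3. Query $x_{t,1}$ and $S_t$.
>
> Recommend a point $\hat x$ attaining $\max_{t\le T+1}\max_x f_t^-(x)$.

The values $\theta=0,1,\infty$ give uniform sampling, DPP-SAMPLE and DPP-MAX.

## 3 Main Results

We first prove the lower bound for general priors, then match it, and finally treat the RBF kernel.

### 3.1 A Lower Bound in Terms of Entropy

Call $x'$ a *copy* of $x$ if $f(x')=f(x)$ almost surely. Copies arise, for example, when a hyper-parameter is inactive in part of the search space. They also let a batch of distinct points repeat an experiment.

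A rule could have zero deficit by declaring its batch to be its region, so some condition on regions is needed. Call a rule *safe* if, with probability at least $1-1/B$ under the prior, every $\mathcal R_t$ contains all maximizers of $f$.

**Theorem 3.1.** *Let $T\ge1$, $B\ge2$, $D\ge0$, and let $J\ge192$ be an integer. Put $M=\min\{n,T+D\}$. There is a prior with $|\mathcal X|\le4B^2J^2$ and $\gamma_n\le J\log(1+n/\sigma^2)$, in which each point has at least $2B$ copies, such that every safe rule with deficit at most $D$ has*

$$\mathbb E\,\Delta(\hat x)\ \ge\ \frac{c}{\log J}\min\Big\{1,\sqrt{J/M}\Big\}.$$

*On this prior, the regions $\mathcal R_t^+$ are safe for every $\delta\in(0,1)$.*

*Proof.* See Appendix 2. ∎

The first points are unrestricted, so no change of acquisition function avoids this bound.

### 3.2 Attaining the Bound via Tempered DPP Sampling

**Theorem 3.2.** *For every kernel and every $\theta<\infty$, UCB-DPP($\theta$) has deficit at most $2\theta\gamma_n$.*

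*Suppose also that each point has at least $2B$ copies and that $\delta\le1/n$. For $\theta\in[0,\infty]$, put $M_\theta=\min\{n,\ T+\theta\gamma/\log|\mathcal X|\}$. Then*

$$\mathbb E\,\Delta(\hat x)\le C\sqrt{\frac{\beta\gamma}{M_\theta}},\qquad \mathbb E\,R_{TB}\le Cn\sqrt{\frac{\beta\gamma}{M_\theta}}+C\sqrt\beta\,\gamma B.$$

*Proof.* See Appendix 3. ∎

Taking $\theta=D/(2\gamma)$ matches Theorem 3.1 up to logarithms. Conversely, Theorem 3.1 with $D=2\theta J\log(1+n/\sigma^2)$ shows that the immediate regret bound is tight for each $\theta$.

For $\gamma\le T$, the worst-case cumulative regret of DPP-SAMPLE is thus $B\sqrt{T\gamma}$ up to logarithms. This is the rate guaranteed by running $B$ copies of GP-UCB that never communicate.

### 3.3 The RBF Kernel on a Uniform Grid

The prior in Theorem 3.1 has many more copies of some points than of others. We now show that the shape of $f$ alone can create a similar imbalance.

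Fix $d$ and $\ell$, and let

$$k(x,x')=e^{-\|x-x'\|^2/(2\ell^2)},\qquad \mathcal X=\{0,n^{-2},2n^{-2},\dots,1\}^d.$$

Then $\gamma=O(\log^{d+1}n)$ [17]. We define $\mathrm{err}$ in either of two settings.

* **Bayesian setting.** Fix $p$ and take $\delta=n^{-p-2}$. Let $\mathrm{err}$ be the $(1-n^{-p})$-quantile of $\mathbb E_f\Delta(\hat x)$ under $f\sim GP(0,k)$.
* **RKHS setting.** Take $\sqrt{\beta_t}=1+\sqrt{2(\gamma+\log n)}$ for all $t$. Let $\mathrm{err}=\sup_{\|f\|_k\le1}\mathbb E_f\Delta(\hat x)$.

In both settings $\beta$ is polylogarithmic in $n$.

Call $f$ *regular* if it is $(\log n)$-Lipschitz on $[0,1]^d$ and $\Pr_f(\mathcal E^c)\le1/n$. For large $n$, a prior draw is regular except with probability $2n^{-p-1}$. In the RKHS setting, every $f$ with $\|f\|_k\le1$ is regular. Both facts are checked in Appendix 4. Put

$$N(a)=\min\big\{n,\ T+B+n^{2/(d+2)}+a\big\}.$$

**Theorem 3.3.** *Let $\eta=0$ if $d\ge3$, and fix any $\eta\in(0,\frac12]$ if $d\le2$. There is $p_0=p_0(d,\eta)$ such that, for fixed $p\ge p_0$ and all large $n$, the following hold in both settings.*

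*(i) Every rule that uses the regions $\mathcal R_t^+$ and has deficit at most $D\in[0,\infty]$ satisfies*

$$\mathrm{err}\ \ge\ c\,\big(\beta\gamma\,n^{\eta}N(D)\big)^{-1/2}.$$

*(ii) For every $\theta\in[0,\infty]$ and every regular $f$, UCB-DPP($\theta$) satisfies*

$$\mathbb E_f\Delta(\hat x)\le\frac{\log^Cn}{\sqrt{N(\theta)}},\qquad \mathbb E_fR_{TB}\le\Big(B+\frac{n}{\sqrt{N(\theta)}}\Big)\log^Cn.$$

*Hence UCB-DPP($\theta$) has $\mathrm{err}=N(\theta)^{-1/2}$, up to a factor $n^{\eta}\log^Cn$.*

*Proof.* See Appendix 4. ∎

Each term of $N(\theta)$ has its own source. The UCB points give $T$, and the first batch gives $B$. Uniform sampling near $x^*$ gives the Lipschitz rate $n^{2/(d+2)}$, which is at most $T+B$ when $d\ge2$. The determinant contributes only $\theta$.

## 4 Examples

We give three consequences in the setting of Section 3.3.

**Equal numbers of rounds and machines.** Let $T=B$. The cumulative regret of DPP-SAMPLE, as a power of $n$, has exponent $2/3$ for $d=1$ and $3/4$ for $d\ge2$. The exponent for DPP-MAX is $1/2$. For $d\le2$ these are exact up to the arbitrarily small $\eta$.

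**Rescaling the kernel does not help.** One might sample from the DPP with kernel $I+\lambda\sigma^{-2}[k_{t,1}]$, where $\lambda$ is polynomial in $n$. The first step of Appendix 3 bounds $D_t$ by the largest log-determinant of a batch. The posterior covariance is dominated by the prior covariance, and for the RBF kernel

$$\log\det(I+\rho^{-1}K_S)=O\big(\log^{d+1}(e+|S|/\rho)\big)$$

for all $\rho>0$ [7]. So $D=O(T\log^{d+1}n)$, and the lower bound changes only by logarithms.

**When sampling does no harm.** Let $L(w)=\{x\in\mathcal X:\Delta(x)\le w\}$.

**Proposition 4.1.** *Suppose $f$ is regular and $|L(2w)|\le\kappa|L(w/2)|$ for all $w\ge n^{-1/2}$. For large $n$, DPP-SAMPLE has $\mathbb E_fR_{TB}\le\kappa(B+\sqrt n)\log^Cn$.*

*Proof.* See Appendix 4. ∎

A fixed smooth function with a unique, interior, nondegenerate maximizer has bounded $\kappa$. Our hard functions instead have a narrow peak nearly tied with a broad one. They depend on $n$, and we show only that their prior probability is at least inverse polynomial. So there is no conflict with the favorable experiments in [8]. Oh et al. [13] report the opposite ranking on permutation spaces, which they attribute to short MCMC runs.

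## 5 Conclusion

Over an entire run, DPP-SAMPLE stays within $2\gamma$ nats of uniform sampling, and it has the same worst-case rates. A full parallel speed-up on every prior requires a deficit of order $TB$, up to logarithms. Tempered DPPs give the best rate at every smaller deficit. We have not determined the logarithmic factors, the best $p_0$, or the cost of sampling at large $\theta$.

## APPENDIX

### Appendix 1: Supporting Lemmas

Write $\mathbb E_t$ for expectation given $f$ and the data before round $t$. Put $\phi(s)=\log(1+s^2/\sigma^2)$, so that $\phi(s)\ge cs^2$ on $[0,1]$. Let

$$I_t=\log\det\big(I+\sigma^{-2}[k_{t-1}(x_{t,a},x_{t,b})]_{a,b\le B}\big).$$

By Schur's identity,

$$I_t=\phi(\sigma_{t-1}(x_{t,1}))+\log\det(K_{t,1})_{S_t},\qquad\sum_tI_t\le2\gamma_n.\tag{2}$$

For fixed $f$ and $f'$, the chain rule gives the divergence between the two laws of the whole run, including $\hat x$:

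$$\mathrm{KL}(\Pr\nolimits_f\,\|\,\Pr\nolimits_{f'})=\frac1{2\sigma^2}\,\mathbb E_f\sum_{t,b}(f-f')(x_{t,b})^2.\tag{3}$$

**Lemma A.1.** *In every run, at most $2\gamma B+4\sigma^2\gamma/\rho^2$ queries have $\sigma_{t-1}(x_{t,b})\ge\rho$. Also, $\sum_{t,b}\sigma_{t-1}(x_{t,b})\le2\gamma B+2\sigma\sqrt{n\gamma}$.*

*Proof.* At most $2\gamma$ rounds have $I_t>1$. A positive semidefinite matrix $A$ satisfies $\operatorname{tr}A\le\det(I+A)-1$. So every other round has

$$\sum_b\sigma_{t-1}(x_{t,b})^2\le\sigma^2(e^{I_t}-1)\le2\sigma^2I_t.$$

These squares sum to at most $4\sigma^2\gamma$. The first claim follows by counting and the second by Cauchy–Schwarz. ∎

Put $w_t=f(x^*)-y_t^\bullet$, which is nonnegative on $\mathcal E_t$.

**Lemma A.2.** *On $\mathcal E_t$, the following hold for $t\le T$, and (c) also holds for $t=T+1$.*

*(a) If $\Delta(x)\le w_t+\sigma_{t-1}(x)$, then $x\in\mathcal R_t^+$.*

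*(b) If $x\in\mathcal R_t^+$, then $\Delta(x)\le w_t+3\sqrt\beta\,\sigma_{t-1}(x)$.*

*(c) Every $x$ has $w_t\le\Delta(x)+2\sqrt\beta\,\sigma_{t-1}(x)$.*

*(d) A maximizer $x$ of $f_t^+$ lies in $\mathcal R_t^+$ and has $w_t\le2\sqrt\beta\,\sigma_{t-1}(x)$.*

*Proof.* Since $1\le\beta_t\le\beta_{t+1}\le\beta$,

$$f+\sigma_{t-1}\ \le\ \mu_{t-1}+2\sqrt{\beta_{t+1}}\,\sigma_{t-1}\ \le\ f+3\sqrt\beta\,\sigma_{t-1}.$$

This gives (a) and (b). Next, $y_t^\bullet\ge f_t^-(x)\ge f_t^+(x)-2\sqrt\beta\,\sigma_{t-1}(x)$. For (c), use $f_t^+(x)\ge f(x)$. For (d), use $f_t^+(x)\ge f(x^*)\ge y_t^\bullet$. ∎

The next lemma says that favoring a small part of the region costs entropy.

**Lemma A.3.** *Let $G,G'\subseteq\mathcal R_t$ be determined by $f$ and the data before round $t$.*

*(a) $\mathbb E_t|S_t\cap G|\le D_t+2B|G|/|\mathcal R_t|$.*

*(b) If $|G|\le\kappa|G'|$ with $\kappa\ge1$, then $\mathbb E_t|S_t\cap G|\le4\kappa\,(\mathbb E_t|S_t\cap G'|+D_t)$.*

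*Proof.* Let $U$ be a uniform $(B-1)$-subset of $\mathcal R_t$, and let $h$ be any function. The Donsker–Varadhan inequality, followed by Maclaurin's inequality, gives

$$\mathbb E_t\sum_{x\in S_t}h(x)\le D_t+\log\mathbb E\prod_{x\in U}e^{h(x)}\le D_t+(B-1)\log\Big(\frac1{|\mathcal R_t|}\sum_{x\in\mathcal R_t}e^{h(x)}\Big).$$

For (a), take $h=\mathbf 1_G$. For (b), take $h=\frac1{4\kappa}\mathbf 1_G-\mathbf 1_{G'}$. Since $e^{-3/4}<\frac12$, we have $e^h\le1+\frac1{2\kappa}\mathbf 1_G-\frac12\mathbf 1_{G'}$. The average of the right side is at most 1. ∎

### Appendix 2: The Lower Bound in Terms of Entropy

*Proof of Theorem 3.1.* Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. Define $\zeta$ by $\bar\Phi(\zeta)=1/(8J)$, so that $1\le\zeta\le\sqrt{2\log(8J)}$. Put

$$s=\min\Big\{1,\ \frac{\sigma}{56\,\zeta}\sqrt{J/M}\Big\}.$$

Take $2J$ arms with values $s\xi_i$, where the $\xi_i$ are independent standard normals. Arms $1,\dots,J$ are *light* and have $2B$ copies each. The others are *heavy* and have $2B^2J$ copies each.

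Then $|\mathcal X|\le4B^2J^2$. The kernel has rank $2J$, which gives the bound on $\gamma_n$. The union bound for $\mathcal E$ needs only one point per arm, so $\Pr(\mathcal E^c)\le2J\delta/|\mathcal X|\le1/B$. By Lemma A.2(a), the regions $\mathcal R_t^+$ are safe.

**Light arms are rarely queried.** Let $n_i$ count the queries to arm $i$, and let $\mathcal H$ be the event that the best arm is heavy. If $\mathcal R_t$ contains all copies of some heavy arm, light points form at most a $1/B$ fraction of it. By Lemma A.3(a), such a round has at most $3+D_t$ light queries in expectation, including the first point.

On $\mathcal H$, every round is of this kind unless safety fails. Failure contributes at most $n/B=T$ queries in expectation. Hence

$$\mathbb E\Big[\mathbf 1_{\mathcal H}\sum_{i\le J}n_i\Big]\le\min\{n,\ 4T+D\}\le4M.$$

**Raising one light arm.** For $i\le J$, let $A_i$ be the event that the largest of the $\xi_j$ with $j\ne i$ belongs to a heavy arm and lies in $(0,\zeta]$. The index and value of that maximum are independent. So $\Pr(A_i)\ge\frac12(1-\frac14-2^{1-2J})\ge\frac14$. Define

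$$A_i^0=A_i\cap\{-1\le\xi_i\le0\},\qquad A_i^1=A_i\cap\{\zeta+1/\zeta\le\xi_i\le\zeta+2/\zeta\}.$$

Let $Q_i^0$ and $Q_i^1$ be the laws of the run conditioned on these events. We have $A_i^0\subseteq\mathcal H$ and $\Pr(A_i^0)\ge1/12$. Therefore

$$\sum_{i\le J}\mathbb E_{Q_i^0}n_i\le48M,\qquad\sum_{i\le J}Q_i^0(\hat x\in\text{arm }i)\le12.$$

By Markov's inequality, at least $J/2$ light arms satisfy both $\mathbb E_{Q_i^0}n_i\le192M/J$ and $Q_i^0(\hat x\in\text{arm }i)\le48/J\le\frac14$.

Fix such an arm. Couple the two conditional priors by sharing all $\xi_j$ with $j\ne i$. The two values of arm $i$ differ by at most $4s\zeta$. By joint convexity of the divergence and (3),

$$\mathrm{KL}(Q_i^0\|Q_i^1)\le\frac{192M}{J}\cdot\frac{16s^2\zeta^2}{2\sigma^2}\le\frac12.$$

Pinsker's inequality bounds the total variation distance by $\frac12$. So $Q_i^1(\hat x\notin\text{arm }i)\ge\frac14$.

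**Summing over arms.** On $A_i^1$, arm $i$ beats every other arm by at least $s/\zeta$. In particular these events are disjoint. Using $\bar\Phi(\zeta)\le\varphi(\zeta)/\zeta$,

$$\Pr(A_i^1)\ge\frac{\varphi(\zeta+2/\zeta)}{4\zeta}\ge\frac{e^{-4}\varphi(\zeta)}{4\zeta}\ge\frac{e^{-4}}{32J}.$$

Thus $\mathbb E\Delta(\hat x)\ge\frac J2\cdot\frac{e^{-4}}{32J}\cdot\frac14\cdot\frac s\zeta$, which is the claimed bound. ∎

### Appendix 3: Tempered DPP Sampling

We first bound the deficit. Let $U$ be a uniform $(B-1)$-subset of the region. Every principal minor of $K_{t,1}$ is at least 1, so

$$D_t=\theta\,\mathbb E_t\log\det(K_{t,1})_{S_t}-\log\mathbb E\big[(\det(K_{t,1})_U)^\theta\big]\le\theta\,\mathbb E_tI_t.$$

By (2), the deficit is at most $2\theta\gamma_n$.

**Lemma A.4.** *Consider round $t$ of UCB-DPP($\theta$). Let $V\subseteq\mathcal R_t$ and $\rho\ge0$, both of which may depend on $S_t$, satisfy $|V|\ge2B$ and $\sigma_t\ge\rho$ on $V$. Then*

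$$\text{(a)}\ \ \mathbb E_t\Big[\rho^2\frac{|V|}{|\mathcal X|}\Big]\le\frac{C\,\mathbb E_tI_t}{B},\qquad\text{(b)}\ \ \mathbb E_t\rho^2\le\frac{C\,\mathbb E_tI_t}{B}+\frac{C\log|\mathcal X|}{\theta}.$$

*Proof.* If $\theta=\infty$, some point of $V$ is available at each greedy step. Its current standard deviation is at least $\rho$. So $I_t\ge(B-1)\phi(\rho)$ by (1), and both claims follow.

Let $\theta<\infty$, and put $\psi_A(x)=\phi(s_A(x))$. Choose $z$ uniformly from $S_t$, and let $A=S_t\setminus\{z\}$. Conditioning reduces variance, so (1) gives

$$\sum_{x\in S_t}\psi_{S_t\setminus\{x\}}(x)\le\log\det(K_{t,1})_{S_t}\le I_t.$$

Hence $\mathbb E_t\psi_A(z)\le\mathbb E_tI_t/(B-1)$.

Also by (1), the law of $z$ given $A$ is $e^{\theta\psi_A}/Z$ on $\mathcal R_t\setminus A$, where $Z$ is a normalizing constant. The mean of $\psi_A$ under this law has two lower bounds.

* It is nondecreasing in $\theta$, so it is at least the uniform average of $\psi_A$ on $\mathcal R_t\setminus A$.
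* For $\theta>0$ it equals $(\log Z-H(z\mid A))/\theta$. This is at least $\max_{\mathcal R_t\setminus A}\psi_A-\theta^{-1}\log|\mathcal X|$.

For every outcome, $\psi_A\ge\phi(\sigma_t)\ge c\rho^2$ on $V\setminus A$, and $|V\setminus A|\ge|V|/2$. So the uniform average is at least $c\rho^2|V|/|\mathcal X|$, and the maximum is at least $c\rho^2$. Taking expectations proves both claims. ∎

*Proof of the regret bounds in Theorem 3.2.* On $\mathcal E_t$, the region $\mathcal R_t^+$ contains the copies of $x^*$, so it is large enough. Define

$$W=\min\Big\{\frac1T\sum_{t=1}^Tw_t,\ \frac1T\sum_{t=1}^Tw_{t+1}\Big\}.$$

On $\mathcal E$, we have $\Delta(\hat x)\le\min_tw_t$ and $w_1\le2\sqrt\beta$. Lemmas A.1 and A.2(b) then give

$$\Delta(\hat x)\le W,\qquad R_{TB}\le nW+C\sqrt\beta\,(\gamma B+\sqrt{n\gamma}).\tag{4}$$

Bound the first average in $W$ using Lemma A.2(d), (2) and Cauchy–Schwarz. Bound the second using Lemma A.2(c) at $x^*$. On $\mathcal E$ this gives

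$$W\le C\sqrt\beta\,\min\Big\{\sqrt{\gamma/T},\ \frac1T\sum_{t=1}^T\sigma_t(x^*)\Big\}.\tag{5}$$

On $\mathcal E_t$, apply Lemma A.4(b) with $V$ the set of copies of $x^*$ and $\rho=\sigma_t(x^*)$. Summing over $t$ gives

$$\frac1T\sum_t\mathbb E_f[\mathbf 1_{\mathcal E}\,\sigma_t(x^*)^2]\le C\Big(\frac\gamma n+\frac{\log|\mathcal X|}\theta\Big).\tag{6}$$

By (5), (6) and Jensen's inequality, $\mathbb E[\mathbf 1_{\mathcal E}W]\le C\sqrt{\beta\gamma/M_\theta}$.

Finally, $\mathbb E\max_x\Delta(x)^2\le C\log|\mathcal X|$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C\sqrt{\beta/n}$ to each of $\mathbb E\Delta(\hat x)$ and $\mathbb ER_{TB}/n$. The theorem now follows from (4). ∎

### Appendix 4: The RBF Kernel

Throughout, $n$ is large.

We first check that the functions of interest are regular. Under the prior, Markov's inequality shows that $\Pr_f(\mathcal E^c)>1/n$ with probability at most $n\delta=n^{-p-1}$. Sample paths are smooth, and $\sup\|\nabla f\|$ has a Gaussian tail by Fernique's theorem [3]. So it exceeds $\log n$ with probability at most $n^{-p-1}$.

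If $\|f\|_k\le1$, then $f$ is $\ell^{-1}$-Lipschitz. The confidence bound of [1] states that, with probability at least $1-\delta'$,

$$|f-\mu_t|\le\Big(\|f\|_k+\sqrt{2\gamma_n+2\log(1/\delta')}\Big)\sigma_t\quad\text{everywhere, for all }t\le T.$$

Taking $\delta'=1/n$ shows that $f$ is regular.

We use the standard variational formula

$$\sigma_t(x)=\sup\Big\{h(x):\ \|h\|_k^2+\sigma^{-2}\sum_{t'\le t,\ b}h(x_{t',b})^2\le1\Big\}.\tag{7}$$

It shows that $\sigma_t$ is $\ell^{-1}$-Lipschitz. Testing it on a multiple of $k(x,\cdot)$ gives $\sigma_t\ge\sigma_{\min}:=(1+n/\sigma^2)^{-1/2}$.

For regular $f$, let $V_t$ be the set of grid points within distance $\sigma_t(x^*)/(2\log n)$ of $x^*$. This radius is at least $cn^{-1/2}/\log n$, while the grid spacing is $n^{-2}$. Hence

$$|V_t|\ge c\,\big(\sigma_t(x^*)/\log n\big)^d|\mathcal X|\ge2B.$$

On $V_t$ we have $\Delta\le\sigma_t(x^*)/2\le\sigma_t\le\sigma_{t-1}$. So $V_t\subseteq\mathcal R_t^+$ on $\mathcal E_t$, by Lemma A.2(a). In particular, the region is large enough on $\mathcal E_t$, whatever the batch rule.

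#### The upper bound

*Proof of Theorem 3.3(ii).* Inequalities (4) and (5) apply unchanged. Use Lemma A.4 with $V_t$ and $\rho=\sigma_t(x^*)/2$. Part (b) gives (6) again, and part (a) gives

$$\frac1T\sum_t\mathbb E_f[\mathbf 1_{\mathcal E}\,\sigma_t(x^*)^{d+2}]\le\frac{C\gamma\log^dn}{n}.\tag{8}$$

It remains to use the first batch. Let $\bar\sigma=\max_{[0,1]^d}\sigma_1$, which is at least $1/n$. Any $h$ admissible in (7) for $t=1$ has $|h|\le\bar\sigma$ on the cube. By the reproducing property, it also has

$$|\partial_i^jh|\le\ell^{-j}\sqrt{(2j-1)!!}\le(\sqrt2/\ell)^j\sqrt{j!}.$$

Restrict $h$ to an axis-parallel unit segment in the cube. Its Taylor polynomial of degree $j=\lceil\log n\rceil$ approximates $h$ and $h'$ to within $C^j/\sqrt{j!}\le1/n$. Markov's polynomial inequality states that a polynomial of degree $j$ bounded by $a$ on $[0,1]$ has derivative bounded by $2j^2a$. Hence $|h'|\le5j^2\bar\sigma$.

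By (7), $\sigma_1$ is therefore $(C\bar\sigma\log^2n)$-Lipschitz on the cube. So $\sigma_1\ge\bar\sigma/2$ on at least $c|\mathcal X|/\log^{2d}n\ge2B$ grid points. Since $\mathcal R_1^+=\mathcal X$, Lemma A.4(a) gives

$$\mathbb E_f\bar\sigma^2\le C\gamma\log^{2d}n/B.\tag{9}$$

Note that $\sigma_t(x^*)\le\bar\sigma$ for $t\ge1$. Substitute (6), (8) and (9) into (5), using Jensen's inequality:

$$\mathbb E_f[\mathbf 1_{\mathcal E}W]\le\log^Cn\cdot\min\Big\{\frac1T,\ \frac1B,\ n^{-2/(d+2)},\ \frac1n+\frac1\theta\Big\}^{1/2}\le\frac{\log^Cn}{\sqrt{N(\theta)}}.$$

The event $\mathcal E_1$ depends only on $f$, so a regular $f$ satisfies it and has $|f|\le\sqrt\beta$ on $\mathcal X$. Thus $\mathcal E^c$ adds at most $2\sqrt\beta/n$ to each of $\mathbb E_f\Delta(\hat x)$ and $\mathbb E_fR_{TB}/n$. The claim follows from (4). ∎

#### Counting wide rounds

Fix $\tau>0$. Call a point *uncertain* in round $t$ if $4\sqrt\beta\,\sigma_{t-1}(x)\ge\tau$. By Lemma A.1, at most $C(\gamma B+\beta\gamma/\tau^2)$ queries are uncertain. Call round $t$ *wide* if $\mathcal E_t$ holds and $w_t>\tau$.

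**Lemma A.5.** *Let a rule use the regions $\mathcal R_t^+$ and have deficit at most $D$. Suppose $f$ is regular and $|L(2w)|\le\kappa|L(w/2)|$ for all $w\ge\tau$. Then the expected number of queries in wide rounds is at most $C\kappa(\gamma B+\beta\gamma/\tau^2+D)$.*

*Proof.* In a wide round, put $G=L(2w_t)\cap\mathcal R_t^+$ and $G'=L(w_t/2)$. By Lemma A.2(a) and (c), $G'\subseteq\mathcal R_t^+$ and every point of $G'$ is uncertain. By Lemma A.2(b), every point of $\mathcal R_t^+\setminus G$ is uncertain as well.

Let $U_t$ count the uncertain points of $S_t$. Lemma A.3(b) gives

$$B-1\le\mathbb E_tU_t+\mathbb E_t|S_t\cap G|\le5\kappa\,(\mathbb E_tU_t+D_t).$$

Sum over the wide rounds, take expectations, and use $B\le2(B-1)$. ∎

*Proof of Proposition 4.1.* Here $D\le2\gamma$, and $w_t\le2\sqrt\beta$ on $\mathcal E_t$. Integrating Lemma A.5 over $\tau\in[n^{-1/2},2\sqrt\beta]$ gives

$$\mathbb E_f\Big[\mathbf 1_{\mathcal E}\,B\sum_{t\le T}w_t\Big]\le\sqrt n+C\kappa\big(\sqrt\beta\,\gamma B+\beta\gamma\sqrt n\big).$$

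The left side bounds $\mathbb E_f[\mathbf 1_{\mathcal E}\,nW]$. Apply (4), and treat $\mathcal E^c$ as above. ∎

#### The lower bound

*Proof of Theorem 3.3(i).* If $d\ge3$, put $m=6$ and $\tau=n^{-1/4}$. If $d\le2$, put $m=\lceil1/\eta\rceil$ and $\tau=n^{-1/(d+2)}$.

**Step 1: a broad peak and a narrow peak.** For $\epsilon\in(0,\frac1{12}]$, to be chosen later, define

$$u(x)=\frac1d\sum_ix_i,\qquad g(x)=c_g\,u(x)^me^{-\|x\|^2/(2\ell^2)},\qquad q=(1-u+\epsilon)\,g.$$

Expanding $e^{\langle x,x'\rangle/\ell^2}$ in the kernel shows that any polynomial times $e^{-\|x\|^2/(2\ell^2)}$ lies in the RKHS. Choose $c_g\in(0,1]$ so that $\|g\|_k\le\frac12$ and $\|(1-u)g\|_k\le\frac12$. Then $-q$ and $-q+3\epsilon g$ lie in the unit ball, and $cu^m\le g\le u^m$ on the cube. No constant below depends on $\epsilon$.

Let $\mathcal F$ be the set of $f$ with $|f+q|\le q/2+1/n$ on the cube. Such an $f$ has a broad peak at the origin and a narrow one at $\mathbf 1=(1,\dots,1)$. Since $q(0)=0$, we have $|f(x^*)|\le1/n$, and so

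$$q/2-2/n\le\Delta\le3q/2+2/n.\tag{10}$$

Let $w\ge4/n$. By (10), $L(w)$ contains every grid point with $u^m\le w/6$. Also $q\le3w$ on $L(w)$, so every point of $L(w)$ satisfies

$$g\le6w\ \ \text{(if }u\le\tfrac12\text{)},\qquad\text{or}\qquad1-u\le Cw\ \ \text{(if }u>\tfrac12\text{)}.\tag{11}$$

For $\rho\ge n^{-2}$, each of the sets $\{u\le\rho\}$ and $\{1-u\le\rho\}$ has $\Theta(\min\{\rho,1\}^d|\mathcal X|)$ grid points. It follows that

$$|L(w)|=\Theta\big(\min\{w,1\}^{d/m}|\mathcal X|\big)\qquad\text{for }w\ge4/n.\tag{12}$$

In particular, Lemma A.5 applies to every regular $f\in\mathcal F$, with $\kappa\le C$.

**Step 2: the queries reveal little about $g$.** Fix a regular $f\in\mathcal F$. We bound $\mathbb E_f\sum_{t,b}g(x_{t,b})^2$, using $0\le g\le1$.

The first points contribute at most $T$. Rounds in which $\mathcal E_t$ fails contribute at most 1. Uncertain queries and wide rounds contribute at most $C(\gamma B+\beta\gamma/\tau^2+D)$.

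Every remaining query has $\Delta\le2\tau$, by Lemma A.2(b). By (11), those with $u\le\frac12$ contribute at most $Cn\tau^2$ in total. The others lie in $G=\{1-u\le C\tau\}$, which has at most $C\tau^d|\mathcal X|$ grid points.

On $\mathcal E_t$, Lemma A.2(a) gives $\mathcal R_t^+\supseteq L(\sigma_{\min})$. So $|\mathcal R_t^+|\ge cn^{-d/(2m)}|\mathcal X|$ by (12). Applying Lemma A.3(a) to $G\cap\mathcal R_t^+$, these queries contribute at most $D+Cn^{1+d/(2m)}\tau^d$. Altogether,

$$\mathbb E_f\sum_{t,b}g(x_{t,b})^2\le C\Big(T+D+\gamma B+\beta\gamma\tau^{-2}+n\tau^2+n^{1+d/(2m)}\tau^d\Big).$$

Consider the three quantities $\tau^{-2}$, $n\tau^2$ and $n^{1+d/(2m)}\tau^d$. If $d\ge3$, each is at most $\sqrt n\le T+B$. If $d\le2$, each is at most $n^{\eta+2/(d+2)}$. The left side is also at most $n$. Hence it is at most

$$Y:=C\beta\gamma\,n^\eta N(D).$$

**Step 3: change of measure.** Choose $\epsilon=\min\{\frac1{12},\ \sigma/(3\sqrt Y)\}$, and put $f'=f+3\epsilon g$. Since $\eta\le\frac12$, we have $n\epsilon\to\infty$. By (3), the divergence between the runs under $f$ and $f'$ is at most $\frac12$. Their total variation distance is therefore at most $\frac12$.

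Under $f$, every point with $u>\frac12$ has regret at least $\epsilon g/2-2/n\ge c\epsilon$.

Under $f'$, we have $f'(\mathbf 1)\ge\frac32\epsilon g(\mathbf 1)-1/n$. Wherever $u\le\frac12$, we have $f'\le(3\epsilon-\frac14)g+1/n\le1/n$. So every point with $u\le\frac12$ has regret at least $c\epsilon$.

Consequently,

$$\mathbb E_f\Delta(\hat x)+\mathbb E_{f'}\Delta(\hat x)\ge c\epsilon\Big(\Pr\nolimits_f[u(\hat x)>\tfrac12]+\Pr\nolimits_{f'}[u(\hat x)\le\tfrac12]\Big)\ge c\epsilon/2.\tag{13}$$

Call a function *hard* if its expected immediate regret is at least $c\epsilon/4$, with $c$ as in (13). For every regular $f\in\mathcal F$, either $f$ or $f+3\epsilon g$ is hard. Taking $f=-q$ proves the claim in the RKHS setting.

**Step 4: the prior probability of hard functions.** Let $\Pi$ be the prior, viewed as a centered Gaussian measure on $C^m([0,1]^d)$. We use three standard facts.

* Every ball around zero has positive measure [3].
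* Closed symmetric convex sets satisfy $\Pi(A\cap A')\ge\Pi(A)\Pi(A')$ [14].
* For $h$ in the RKHS and any event $A$,
$$\Pi(A+h)\ge e^{-\|h\|_k^2}\,\Pi(A)^2.\tag{14}$$
This is Cauchy–Schwarz applied to the Cameron–Martin density, whose second moment is $e^{\|h\|_k^2}$ [3].

Consider the $\nu=\binom{m-1+d}{d}+1$ linear functionals $h(\mathbf 1)$ and $\partial^\alpha h(0)$ with $|\alpha|<m$. Let $A_0$ be the event that each has absolute value at most $c_0/n$, and that $\|h\|_{C^m}\le c_0$. For fixed $c_0>0$, the first two facts give $\Pi(A_0)\ge cn^{-\nu}$.

For $h\in A_0$, Taylor expansion at $0$ and at $\mathbf 1$ gives

$$|h|\le Cc_0\big(1/n+\min\{u^m,\ 1-u\}\big).$$

We also have $q\ge c\min\{u^m,1-u\}$. So a small enough constant $c_0$ ensures $A_0-q\subseteq\mathcal F$. By (14), $\Pi(\mathcal F)\ge cn^{-2\nu}$.

Take $p_0=4\nu+1$. Irregular functions have measure at most $2n^{-p-1}$, so the regular members of $\mathcal F$ still have measure at least $cn^{-2\nu}$. Either half of this mass is hard, or half becomes hard when shifted by $3\epsilon g$. In both cases, by (14), the hard functions have prior probability at least $cn^{-4\nu}>n^{-p}$. Hence $\mathrm{err}\ge c\epsilon$ in the Bayesian setting as well.

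The last sentence of Theorem 3.3 follows from (ii) and from (i) with $D=2\theta\gamma$. ∎
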